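# Teaching Assistants for Arbitrary Finite Groups: Every Isomorphism Problem Is Low for PP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arvind and Vinodchandran used teaching assistants to show that permutation groups and linear spaces can be learned with very little counting power. In this paper we ask how much of this is due to the group axioms alone. We prove that the order of an unknown subgroup of *any* finite group can be found with an AWPP-assistant. An LWPP-assistant suffices if the primes dividing the order of the ambient group are known. The AWPP bound also holds for black-box groups given by generators, even without unique names. The proof rests on Sylow's theorem. It needs no permutation or matrix representation, no solvability, and no classification of finite simple groups.

It follows that every isomorphism problem whose isomorphisms are short strings that can be recognized, composed and inverted in polynomial time is in AWPP, and hence low for PP. The same holds for every language that reduces to finding hidden subgroups of finite groups, and for intersection, conjugacy and isomorphism of arbitrary black-box groups. As a negative result, we give oracles relative to which AWPP cannot be replaced by WPP, nor LWPP by SPP.

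## 1 Introduction

In the teaching assistant model of Arvind and Vinodchandran [4], a polynomial-time learner questions an assistant, and the assistant makes membership queries to the teacher. The computational power needed by the assistant measures the difficulty of the concept class. It is shown in [4] that an LWPP-assistant is enough for permutation groups and an SPP-assistant for linear spaces. Both classes are *low* for PP: they do not help a PP machine as oracles. An assistant of either kind for 3-CNF would make all of NP low for PP.

These theorems belong to a larger study of the counting complexity of problems about groups. Köbler, Schöning and Torán [16] proved that Graph Isomorphism is low for PP. Arvind and Kurur [2] placed it in SPP and found hidden permutation groups with an SPP oracle, in effect settling the main question left in [4]. Many problems about solvable black-box groups are also low for PP [3, 22]. All these proofs climb a chain of subgroups, which has small indices in the permutation case and abelian factors in the solvable case. A general finite group has no such chain.

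The bounds known for general groups are of a different kind. For black-box groups [7], order verification is in AM ∩ coAM [6], and non-membership is in QMA [23]. Le Gall, Nishimura and Thakkar [17] used the classification of finite simple groups to place order verification in QCMA ∩ coQCMA. Ring Isomorphism [13] and Tensor Isomorphism over finite fields [12] are in NP ∩ coAM. None of these classes is known to be low for PP. The closest result to ours is due to Morimae, Nishimura and Le Gall [19]: non-membership is in AWPP *provided the correct order of the group is supplied with the input*. Strong derandomization hypotheses would put all of NP in SPP [14], so what is sought here are unconditional bounds.

The motivation of this paper is to decide whether low counting complexity comes from the special structure of the groups studied so far, or is a property of finite symmetry as such. We show that it is the latter.

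**Summary of results**

Our main theorem (Theorem 5.1) computes the order of a finite group in polynomial time with an AWPP oracle. The group may be given by a membership test alone, or by generators alone. From this we obtain the following.

1. Every isomorphism problem, in the sense of Definition 6.2, is in AWPP. This includes the orbit problem for every polynomial-time action of a finite group with unique names. More generally, an NP problem is in AWPP if its witnesses form polynomially many orbits under such an action (Theorems 6.1 and 6.3).
2. Order, membership, intersection, double coset membership, conjugacy and isomorphism for arbitrary black-box groups are low for PP (Theorem 6.5).
3. For an AWPP-assistant, membership queries to a subgroup are as good as uniformly random elements of it. In particular, every language that reduces to a hidden subgroup problem over finite groups is low for PP (Section 7).
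4. If the relevant primes are known, order and isomorphism admit exact gaps, as in LWPP (Theorems 5.2 and 6.3). No relativizing proof can remove this hypothesis or reach SPP (Theorem 8.1).

We do not obtain a deterministic learner that prints generators for every family of groups. We prove instead that such a learner exists exactly when a subgroup *already given by generators* has a canonical generating set computable with an AWPP oracle (Theorem 7.3).

The idea of the main proof is as follows. A counting machine can produce $|H|$ as a gap. It cannot simply interpolate to test whether $|H|=N$, since the order may have exponentially many possible values. However, the sum of $|N_H(P)|$ over all subgroups $P$ of order $p^k$ is exactly $|H|$ when these are the Sylow subgroups, and is $0$ for larger $k$. Comparing these sums with $|H|$ gives an expression of polynomial degree that vanishes unless $|H|=N$. When it does not vanish, its value is a known function of $N$, which we divide out. The *existence* of $p$-subgroups has been used before to certify divisors of the order [7, 23]. Here their *conjugacy* supplies the cancellation.

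Sections 2 and 3 contain definitions. Section 4 proves a counting identity, and Section 5 proves the main theorem. Sections 6 and 7 apply it to isomorphism and to learning. Section 8 contains the lower bounds.

## 2 Notation and preliminary definitions

Let $\Sigma=\{0,1\}$. For a statement $E$, let $[E]$ be $1$ if $E$ holds and $0$ otherwise. We write $\chi_L$ for the characteristic function of $L$, and $v_p(N)$ for the exponent of the prime $p$ in $N$. Primality can be tested in polynomial time [1].

The *gap* of a nondeterministic machine is its number of accepting paths minus its number of rejecting paths. GapP is the class of gaps of polynomial-time machines. It contains FP and is closed under subtraction, sums over all strings of polynomial length, and products of polynomially many factors [9]. A language $L$ belongs to

- WPP if $F\chi_L\in\mathrm{GapP}$ for some nowhere vanishing $F\in\mathrm{FP}$;
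- LWPP if, in addition, $F(x)$ depends only on $|x|$;
- SPP if one can take $F=1$;
- AWPP if, for some $g\in\mathrm{GapP}$ and polynomial $q$, the ratio $g(x)/2^{q(|x|)}$ lies in $[2/3,1]$ for $x\in L$ and in $[0,1/3]$ for $x\notin L$.

This form of the definition of AWPP is due to Fenner [8]. We have $\mathrm{SPP}\subseteq\mathrm{LWPP}\subseteq\mathrm{WPP}\subseteq\mathrm{AWPP}$ and $\mathrm{BQP}\subseteq\mathrm{AWPP}$ [10]. Every $L\in\mathrm{AWPP}$ satisfies $\mathrm{PP}^L=\mathrm{PP}$ [18, 8].

It is convenient to work with a class of real functions.

**Definition 2.1** A function $f:\Sigma^*\to\mathbf R$ is *gap-approximable* if there are $g\in\mathrm{GapP}$ and a polynomial $q$ such that
$$\left|f(x)-2^{-q(|x|+t)}g(x,0^t)\right|\le 2^{-t}\qquad\text{for all }x\text{ and }t.$$
We denote the class of these functions by $\mathcal A$.

The next lemma collects standard arguments about AWPP in the form we need.

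**Lemma 2.2**

1. *$\mathcal A$ contains GapP and all quotients of FP functions with nonzero denominator. Every $f\in\mathcal A$ satisfies $|f(x)|\le2^{\mathrm{poly}(|x|)}$.*
2. *$\mathcal A$ is closed under substitution of FP functions, sums over strings of polynomial length, and products of polynomially many factors.*
3. *If $f'\in\mathcal A$ and $|f(x)-f'(x,0^s)|\le2^{r(|x|)-s}$ for a polynomial $r$, then $f\in\mathcal A$.*
4. *$L\in\mathrm{AWPP}$ if and only if $\chi_L\in\mathcal A$. This holds whenever some $f\in\mathcal A$ takes values in $[2/3,1]$ on $L$ and in $[0,1/3]$ off $L$.*
5. *A function $\varphi$ of polynomial output length is in $\mathrm{FP}^{\mathrm{AWPP}}$ if and only if $(x,y)\mapsto[\varphi(x)=y]$ is in $\mathcal A$. The class $\mathcal A$ is closed under substitution of such functions. In particular, $\mathrm P^{\mathrm{AWPP}}=\mathrm{AWPP}$.*

*Proof.* For part 1, round the quotient. To get the bound, take $t=0$.

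For part 2, replace each term by its approximation, pass to a common power of two as denominator, and use the closure properties of GapP. Suppose the terms are bounded by $b\ge1$ and are approximated within $\epsilon\le1$. The error is at most $2^r\epsilon$ in a sum of $2^r$ terms, and at most $r(2b)^r\epsilon$ in a product of $r$ terms. Thus polynomially many extra bits of precision suffice.

For part 3, take $s=r(|x|)+t+1$ and approximate $f'$ within $2^{-t-1}$.

For part 4, let $f$ be as stated. Consider the probability that a majority of $18s+1$ independent coins of bias $f(x)$ show heads. It is in $\mathcal A$ by part 2, and within $2^{-s}$ of $\chi_L(x)$ by Hoeffding's inequality. Hence $\chi_L\in\mathcal A$. Conversely, if $a$ approximates $\chi_L$ within $1/16$, then $1/8+3a/4$ meets the definition of AWPP.

For part 5, let $\varphi$ be computed with oracle $L\in\mathrm{AWPP}$. To each sequence of oracle answers attach the product of $\chi_L(w)$ over the queries $w$ answered 'Yes' and $1-\chi_L(w)$ over those answered 'No'. Summing over the sequences that lead to output $y$ gives $[\varphi(x)=y]$. Conversely, summing $[\varphi(x)=y]$ over the strings $y$ with a given prefix gives an AWPP oracle for prefix search. Finally, $f(\varphi(x))=\sum_y[\varphi(x)=y]f(y)$. ■

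All our upper bounds relativize, and the machines we construct do not depend on the oracle. Hence the oracle may perform the group operations, or play the teacher.

## 3 Group families and their teaching assistants

**Definition 3.1** A *group family* $G$ assigns to each string $z$ a finite group $G_z$, a set $V_z\subseteq\Sigma^n$ of *names*, and a surjection $V_z\to G_z$. Here $n=n(z)\ge1$ is polynomially bounded and polynomial-time computable. The family has *unique names* if the surjections are bijections. It is a *polynomial-time family* if, given $z$, one can in polynomial time recognize names, recognize names of the identity, and compute names of products and inverses.

Notice that $|G_z|\le2^n$. We include any further input, such as lists of generators, in the index $z$. We often omit $z$ from the notation.

Our proof needs less than polynomial-time operations. A *straight-line program* is a sequence of multiplications and inversions applied to its inputs and to earlier results. We call $G$ *admissible* if the following problem is in AWPP: given $z$, a straight-line program and a list of strings, decide whether the strings are names and the program evaluates to the identity on the elements named.

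Every polynomial-time family is admissible. In an admissible family, the truth value of an equation between words with binary exponents is in $\mathcal A$, by repeated squaring.

The next definition lets us treat membership tests and generators together.

**Definition 3.2** Let $H_z\le G_z$ and $\lambda(z)>0$. We say that $H$ is *$\lambda$-summable* if the following holds. Suppose $f(z,w,x_1,\dots,x_k)$ is in $\mathcal A$ and, whenever the $x_i$ name elements of $H_z$, depends on them only through the elements named. Then
$$(z,w,0^k)\longmapsto\lambda(z)^k\sum_{g\in H_z^k}f(z,w,g)$$
is in $\mathcal A$.

We use Babai's sampling theorem [5] in the following form (see also [17, Theorem 2.3]). Given generators of a subgroup $H$ in a polynomial-time family, and $0^s$, a probabilistic polynomial-time algorithm outputs a name of an element of $H$, and each element occurs with probability within $2^{-s}$ of $1/|H|$. Unique names are not required.

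**Lemma 3.3**

1. *If $G$ has unique names and membership in $H_z$ is in AWPP, then $H$ is $1$-summable.*
2. *If $G$ is a polynomial-time family and $H_z$ is given by generators, then $H$ is $(1/|H|)$-summable.*
3. *If $H$ is $1$-summable and membership in $K_z\le H_z$ is in AWPP, then $K$ is $1$-summable.*

*Proof.* For parts 1 and 3, multiply $f$ by the indicators of membership of its $k$ arguments. Then sum over $(\Sigma^n)^k$ or over $H^k$, respectively.

For part 2, evaluate $f$ on $k$ independent outputs of the sampler. The expectation is an average over the random bits, so it is in $\mathcal A$. It differs from $|H|^{-k}\sum_g f(z,w,g)$ by at most $2^{nk}k2^{-s}\max|f|$, where the maximum is over $k$-tuples of names. Apply Lemma 2.2(3). ■

We now recall the model of [4]. Let $G$ be a polynomial-time family with unique names. The concepts of $\mathrm{SUB}(G)$ are the subgroups of the groups $G_z$, represented by lists of generators. Taking $G_{0^n}=S_n$ gives the class SYM of [4]. We do not assume that membership in a generated subgroup is decidable in polynomial time.

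A *teaching assistant* is a set of triples $\langle z,x,H\rangle$ with $H\le G_z$. A deterministic polynomial-time learner receives $z$, and may ask, for strings $x$ of its choice, whether $\langle z,x,H\rangle$ is in this set for the target $H$. The class is *FP-learnable* with the assistant if some such learner always outputs generators of $H$.

The set is an *AWPP-assistant* if a single oracle machine, with input $\langle z,x\rangle$ and oracle $H$, decides it in the AWPP sense for every target $H$. It is an *LWPP-assistant* if the gap is $F(z)\ne0$ on members and $0$ on non-members, where $F\in\mathrm{FP}$. It is an *SPP-assistant* if $F=1$.

## 4 Counting $p$-subgroups up to conjugacy

Fix a finite group $H$ and a prime $p$. Let $c_{p,k}$ be the number of conjugacy classes of subgroups of $H$ of order $p^k$. The theorems of Sylow and Lagrange give
$$c_{p,k}=1\ \text{ if }k=v_p(|H|),\qquad c_{p,k}=0\ \text{ if }k>v_p(|H|).\tag{1}$$
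The conjugacy class of $P$ has $|H|/|N_H(P)|$ members, where $N_H(P)$ is the normalizer. Therefore
$$\sum_{P\le H,\ |P|=p^k}|N_H(P)|=|H|\,c_{p,k}.\tag{2}$$

The goal of this section is to rewrite (2) as a sum over tuples of elements. A subgroup is generated by many tuples, so we give the tuples weights that add up to one.

For $g=(g_1,\dots,g_k)\in H^k$ put $P_i=\langle g_1,\dots,g_i\rangle$, with $P_0=1$. Call $g$ a *$p$-sequence* if $|P_i|=p^i$ for all $i\le k$. For a $p$-group $P$, let $d(P)$ be the dimension of $\mathrm{Hom}(P,\mathbf Z_p)$ over the field $\mathbf Z_p$ of $p$ elements. The *weight* of a $p$-sequence is
$$\omega(g)=\prod_{i=1}^k\frac1{p^{i-1}\left(p^{d(P_i)}-1\right)}.$$

**Lemma 4.1** *If $|P|=p^k$, then the weights of the $p$-sequences with $P_k=P$ add up to $1$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. A subgroup of index $p$ in $P$ is normal, so it is the kernel of exactly $p-1$ homomorphisms to $\mathbf Z_p$. Hence there are $(p^{d(P)}-1)/(p-1)$ choices for $P_{k-1}$. For each of them, the sequences of length $k-1$ have total weight $1$, and there are $p^k-p^{k-1}$ choices for $g_k$. The product of the two numbers of choices is $p^{k-1}(p^{d(P)}-1)$, which cancels the last factor of $\omega$. ■

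Next we express the weight by means of equations between group elements. Let $E=\{0,\dots,p-1\}$. For $e\in E^i$ write $g^e=g_1^{e_1}\cdots g_i^{e_i}$, and put
$$r_i(y)=\sum_{e\in E^i}[g^e=y].$$
In particular $r_0(y)=[y=1]$. If $(g_1,\dots,g_i)$ is a $p$-sequence, then every element of $P_i$ equals $g^e$ for exactly one $e\in E^i$. In that case $r_i(y)=[y\in P_i]$.

A *table* $T$ consists of vectors $a_m\in E^{m-1}$ for $1\le m\le k$ and $b_{j,m}\in E^{m-1}$ for $1\le j<m\le k$. We say that $g$ *satisfies* $T$ if
$$g_m^p=g^{a_m}\quad\text{and}\quad g_m^{-1}g_jg_m=g^{b_{j,m}}\qquad\text{for all these indices}.\tag{3}$$
These are the usual power-conjugate relations. Let $d_i(T)$ be the dimension of the space of $u\in\mathbf Z_p^i$ such that
$$a_m\cdot u=0\quad(m\le i),\qquad b_{j,m}\cdot u=u_j\quad(j<m\le i),\tag{4}$$
where vectors are padded with zeros. The variable $u_i$ does not occur in (4), so $1\le d_i(T)\le i$. Thus
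$$W(T)=\prod_{i=1}^k\frac1{p^{i-1}\left(p^{d_i(T)}-1\right)}$$
is defined for every table, and is computable in polynomial time. For $g\in H^k$ and $h\in H$ set
$$B_{p,k}(g,h)=\Big(\sum_TW(T)\,[g\text{ satisfies }T]\Big)\ \prod_{i=1}^k\big(1-r_{i-1}(g_i)\big)\ \prod_{i=1}^kr_k(h^{-1}g_ih).\tag{5}$$

**Lemma 4.2** *For every $k\ge1$,*
$$\sum_{g\in H^k,\ h\in H}B_{p,k}(g,h)=|H|\,c_{p,k}.$$

*Proof.* Suppose first that $g$ is not a $p$-sequence. Let $i$ be least with $|P_i|\ne p^i$. If $g$ satisfies no table, then $B_{p,k}(g,h)=0$. Otherwise (3) shows that $g_i$ normalizes $P_{i-1}$ and that $g_i^p\in P_{i-1}$. So $P_{i-1}$ has index $1$ or $p$ in $P_i$, and by the choice of $i$ the index is $1$. Then $r_{i-1}(g_i)=1$, and again $B_{p,k}(g,h)=0$.

Now let $g$ be a $p$-sequence. Each $P_{m-1}$ is normal of index $p$ in $P_m$, so $g$ satisfies exactly one table $T$.

We claim that the relations (3) with $m\le i$ are a presentation of $P_i$. Consider any group generated by $i$ elements satisfying them. By induction, the first $i-1$ generate a subgroup of order at most $p^{i-1}$. The last generator normalizes this subgroup and has its $p$-th power in it. So the group has order at most $p^i$, which proves the claim.

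Consequently the solutions of (4) correspond to the homomorphisms $P_i\to\mathbf Z_p$, and $W(T)=\omega(g)$. The first product in (5) is $1$, and the second is $[h\in N_H(P_k)]$. The lemma now follows from Lemma 4.1 and (2). ■

## 5 Finding the order via teaching assistants

**Theorem 5.1** *Let $G$ be an admissible family, and let $H_z\le G_z$. Suppose that $H$ is $1$-summable or $(1/|H|)$-summable. Then $z\mapsto|H_z|$ is in $\mathrm{FP}^{\mathrm{AWPP}}$. Moreover, $H$ is $1$-summable in both cases.*

*Proof.* Intuitively, we compute with the numbers $c_{p,k}$ while carrying along an unknown scale factor $\Theta$, which is a power of $|H|$. We remove it only at the end. Below, $p$ ranges over the primes up to $2^n$, $1\le k\le n$, and $1\le N\le2^n$. Membership in $\mathcal A$ is meant as a function of $z$ and the displayed indices, with $p$ and $N$ in binary.

**Claim 5.1.1** *Let $\Theta=|H|^n$ in the first case and $\Theta=|H|^{-n}$ in the second. Then $\Theta$ and $C_{p,k}=\Theta\,c_{p,k}$ are in $\mathcal A$.*

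*Proof.* Expression (5) is built from $W$ and truth values of equations by a constant number of nested sums and products. Tables and exponent vectors have polynomial length. So $B_{p,k}\in\mathcal A$ by admissibility and Lemma 2.2. It depends only on the elements named by its arguments.

In the first case, $\sum_{h\in H}1=|H|$ is in $\mathcal A$. By Lemma 4.2, so is $|H|c_{p,k}$. Multiply the latter by $|H|^{n-1}$.

In the second case, $|H|^{-1}\sum_{h\in H}[h=1]=|H|^{-1}$ is in $\mathcal A$. The sum in Lemma 4.2 is over $k+1$ elements, so $|H|^{-k}c_{p,k}$ is in $\mathcal A$. Multiply the latter by $(|H|^{-1})^{n-k}$. ■

Now define, in turn,
$$U_p=\sum_{k=1}^n\Big(\Theta^n-\Theta^{k-1}\prod_{j=k}^n(\Theta-C_{p,j})\Big),\tag{6}$$
$$D_N=\sum_p\big(U_p-\Theta^nv_p(N)\big)^2,\tag{7}$$
$$J_N=\prod_{t=1}^{2n^2}\big(t\,\Theta^{2n}-D_N\big).\tag{8}$$
All three are in $\mathcal A$ by Lemma 2.2.

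**Claim 5.1.2** *For any number $\Theta$, if $C_{p,k}=\Theta c_{p,k}$, then*
$$J_N=(2n^2)!\;\Theta^{4n^3}\,[\,|H|=N\,].$$

*Proof.* Let $v=v_p(|H|)$, so that $v\le n$. If $k\le v$, then by (1) the factor with $j=v$ in (6) is zero, and the $k$-th summand is $\Theta^n$. If $k>v$, then every factor is $\Theta$, and the $k$-th summand is zero. Hence $U_p=\Theta^nv_p(|H|)$.

It follows that $D_N=\Theta^{2n}\delta$, where
$$\delta=\sum_p\big(v_p(|H|)-v_p(N)\big)^2.$$
This integer is zero exactly when $|H|=N$. Each of $|H|$ and $N$ has at most $n$ prime factors counted with multiplicity, so $\delta\le2n^2$. Therefore $\prod_{t=1}^{2n^2}(t-\delta)$ equals $(2n^2)!$ if $|H|=N$, and $0$ otherwise. ■

When $J_N\ne0$ we know the scale factor: it is $N^n$ in the first case and $N^{-n}$ in the second. Thus, with the corresponding sign,
$$[\,|H|=N\,]=\frac{J_N}{(2n^2)!\;N^{\pm4n^4}}.$$
The denominator is a rational number computable in polynomial time. So the left side is in $\mathcal A$, and $|H|$ is in $\mathrm{FP}^{\mathrm{AWPP}}$ by Lemma 2.2(5). In the second case we may now multiply a normalized sum over $H^k$ by $|H|^k$, which shows that $H$ is $1$-summable. ■

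*Remark.* The sum (7) runs over all primes up to $2^n$. Hence the proof does not need to know any multiple of $|H|$.

If the primes are known in advance, all denominators can be cleared.

**Theorem 5.2** *Let $G$ be a polynomial-time family with unique names, and let membership in $H_z\le G_z$ be decidable in polynomial time. Suppose one can compute in polynomial time a list $\Pi(z)$ of primes that includes all prime divisors of $|H_z|$. Then there is a positive $F\in\mathrm{FP}$, depending only on $n$ and $\Pi$, such that*
$$(z,N)\longmapsto\frac{F(z)}N\,[\,|H_z|=N\,]\qquad(1\le N\le2^n)$$
*is in GapP.*

*Proof.* Put
$$\Delta=\prod_{p\in\Pi}\Big(p^n\prod_{d=1}^n(p^d-1)\Big)^n.$$
Then $|H|$ divides $\Delta$. For $p\in\Pi$ and $k\le n$, every $\Delta W(T)$ is an integer, so $\Delta B_{p,k}\in\mathrm{GapP}$.

Take $\Theta=\Delta|H|$, which is in GapP. By Lemma 4.2, $C_{p,k}=\Theta c_{p,k}$ is in GapP for $p\in\Pi$, and it is zero for all other primes. Formulas (6)–(8) have integer coefficients. Hence
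$$J_N=(2n^2)!\,(\Delta N)^{4n^3}[\,|H|=N\,]$$
is in GapP. Multiply it by $(\Delta/N)^{4n^3+1}$ if $N$ divides $\Delta$, and by $0$ otherwise. This gives the theorem with $F=(2n^2)!\,\Delta^{8n^3+1}$. ■

**Corollary 5.3** *Let $G$ be any polynomial-time family with unique names. A deterministic polynomial-time learner can find the order of the target in $\mathrm{SUB}(G)$ with an AWPP-assistant. An LWPP-assistant suffices if a list of primes including those dividing $|G_z|$ is computable in polynomial time.*

*Proof.* The assistant reports the bits of $|H|$. Apply Lemma 3.3(1) and Theorem 5.1 relative to the teacher. For the second statement, multiply the function of Theorem 5.2 by $N$, and sum over those $N$ whose requested bit is $1$. ■

## 6 Isomorphism problems

Languages in NP with polynomially many witnesses are low for PP [15]. We first show that it is enough to have polynomially many witnesses *up to symmetry*. By Burnside's lemma the number of orbits is a count divided by the group order (see [20] for a study of this quotient), and Theorem 5.1 lets us perform the division.

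**Theorem 6.1** *Let $H$ be as in Theorem 5.1, and let $H_z$ act on a set $\Omega_z$ of strings of polynomial length. Suppose that the relations "$w\in\Omega_z$" and "$h$ fixes $w$" are in AWPP, and that the number of orbits is at most a polynomial $b(|z|)$. Then $\{z\mid\Omega_z\ne\emptyset\}$ is in AWPP.*

*Proof.* The number of orbits is
$$o(z)=\frac1{|H|}\sum_{h\in H}\sum_{w\in\Omega_z}[hw=w].$$
This is in $\mathcal A$ by Theorem 5.1. Hence so is $[\Omega_z\ne\emptyset]=1-\prod_{t=1}^{b(|z|)}(1-o(z)/t)$. ■

We now give a general definition of an isomorphism problem. It does not presuppose an ambient group.

**Definition 6.2** An *isomorphism problem* assigns to each pair of strings $X,Y$ a set $\mathrm{Iso}(X,Y)$ of strings of length polynomial in $|X|+|Y|$. There is an associative composition $\mathrm{Iso}(Y,Z)\times\mathrm{Iso}(X,Y)\to\mathrm{Iso}(X,Z)$ with identities and inverses. Given the objects involved, membership, composition and inversion are computable in polynomial time. The *language* of the problem is $\{\langle X,Y\rangle\mid\mathrm{Iso}(X,Y)\ne\emptyset\}$.

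We write $\mathrm{Aut}(X)=\mathrm{Iso}(X,X)$. A string that encodes no object is treated as isomorphic only to itself, with trivial group.

**Theorem 6.3** *The language of every isomorphism problem is in AWPP, and hence is low for PP. The function $|\mathrm{Iso}(X,Y)|$ is in $\mathrm{FP}^{\mathrm{AWPP}}$.*

*If a list of primes including those dividing $|\mathrm{Aut}(X)|$ is computable in polynomial time, then the language is in WPP. If this list depends only on the input length, then the language is in LWPP.*

*Proof.* For $z=\langle X,Y\rangle$ let $H_z=G_z=\mathrm{Aut}(X)$. Pad the names injectively to a length that depends only on $|z|$. This is a polynomial-time family with unique names. The function $|\mathrm{Iso}(X,Y)|$ is in GapP, and its value is $0$ or $|H_z|$. So the characteristic function of the language is
$$|\mathrm{Iso}(X,Y)|\ \sum_{N=1}^{2^n}\frac{[\,|H_z|=N\,]}N.$$
By Theorem 5.1 this is in $\mathcal A$. The number of isomorphisms is its product with $|H_z|$. Under the further hypotheses, Theorem 5.2 shows that its product with $F$ is in GapP. ■

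**Corollary 6.4** *The following problems are in AWPP.*

1. *The orbit problem for any polynomial-time action of a polynomial-time group family with unique names.*
2. *Isomorphism of finite rings, given by additive bases and structure constants.*
3. *Tensor Isomorphism over a finite field or a ring $\mathbf Z/m\mathbf Z$, where the field, or $m$ in binary, is part of the input.*

*Proof.* In part 1, the isomorphisms from $w$ to $w'$ are the group elements carrying $w$ to $w'$. In part 2, write an isomorphism as its matrix together with the matrix of its inverse, with entries reduced modulo the orders of the basis elements. In part 3, use a tuple of invertible matrices together with their inverses. Each case satisfies Definition 6.2. ■

We turn to groups given by generators. Here names need not be unique.

**Theorem 6.5** *In any polynomial-time family, let $H$ and $K$ be subgroups given by generators, and let $a,b$ be elements. The following are computable in $\mathrm{FP}^{\mathrm{AWPP}}$.*

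1. *The order of $H$, and whether $a\in H$.*
2. *The orders of $H\cap K$, of the centralizer $C_H(a)$, and of $N_H(K)$.*
3. *Whether $Ha\cap Kb\ne\emptyset$, whether $b\in HaK$, and whether two given elements or subgroups are conjugate under $H$.*
4. *The order of $\mathrm{Aut}(H)$, and whether $H$ and $K$ are isomorphic as abstract groups.*

*Proof.* The order is given by Lemma 3.3(2) and Theorem 5.1, which also show that $H$ is $1$-summable. We have $a\in H$ exactly when $|\langle H,a\rangle|=|H|$. This proves part 1.

By part 1, each subgroup in part 2 has a membership test in AWPP. Apply Lemma 3.3(3) and Theorem 5.1.

Each question in part 3 asks whether a certain set $X\subseteq H$ is nonempty. The sets are $H\cap Kba^{-1}$, $H\cap bKa^{-1}$, and the set of conjugating elements. Membership in $X$ is in AWPP. If $X$ is nonempty, it is a coset of a subgroup $H_0$, which is respectively $H\cap K$, $H\cap aKa^{-1}$, or a centralizer or normalizer. Therefore
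$$[X\ne\emptyset]=|H_0|^{-1}\sum_{h\in H}[h\in X],$$
and this is in $\mathcal A$ by part 2.

For part 4, let $H=\langle s_1,\dots,s_k\rangle$. For $t\in K^k$, let $\Gamma_t\le H\times K$ be generated by the pairs $(s_i,t_i)$. The assignment $s_i\mapsto t_i$ extends to an isomorphism $\phi_t:H\to K$ exactly when
$$|\Gamma_t|=|H|=|\langle t_1,\dots,t_k\rangle|=|K|.\tag{9}$$
In that case $\Gamma_t$ is the graph of $\phi_t$. Direct products again form a polynomial-time family, so (9) is decidable in AWPP.

Take $K=H$ for the moment, and name the automorphism $\phi_t$ by any tuple of names for $t$. A sum over $\mathrm{Aut}(H)^m$ is a sum over $H^{km}$ with indicators of (9) inserted. So the family $\mathrm{Aut}(H)$ is $1$-summable.

This family is also admissible. Indeed, $\phi_{t''}=\phi_t\circ\phi_{t'}$ holds exactly when $(t'_i,t''_i)\in\Gamma_t$ for all $i$, and the identity is $\phi_s$. Thus one step of a straight-line program can be checked in AWPP. Multiply the indicators that the inputs are names, that every step is correct, and that the result is the identity. Then sum over all assignments of automorphisms to the intermediate results. For valid inputs exactly one assignment has all steps correct, so the sum is the required truth value.

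Theorem 5.1 now gives $|\mathrm{Aut}(H)|$. For general $K$, the number of $t\in K^k$ satisfying (9) is in $\mathcal A$. Dividing it by $|\mathrm{Aut}(H)|$ gives $[H\cong K]$. ■

## 7 Learning subgroups via teaching assistants

Throughout this section, $G$ is a polynomial-time family with unique names. The subgroups $H_z$ have a membership test that is in AWPP or is provided by the teacher.

The assistant can already decide whether a hypothesis $S$ is correct, by checking that $S\subseteq H$ and $|\langle S\rangle|=|H|$. For 3-CNF the same ability would imply $\mathrm{NP}\subseteq\mathrm{AWPP}$, as one sees by proposing the empty concept. So this distinction between groups and 3-CNF, first drawn in [4], holds for all finite groups. We now show that the assistant can also simulate random positive examples.

**Theorem 7.1** *Let $M$ be a probabilistic polynomial-time machine with an AWPP oracle. Suppose $M$ may also request independent uniformly random elements of $H_z$, for indices $z$ of its choice. Then the probability that $M$ outputs $y$ on input $x$ is in $\mathcal A$. Any function that $M$ computes with probability at least $2/3$ is in $\mathrm{FP}^{\mathrm{AWPP}}$.*

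*Proof.* A transcript lists the coin tosses, oracle answers and group elements that $M$ receives. Its probability is a product of polynomially many factors. A coin toss contributes $1/2$, and an oracle answer contributes the indicator that it is correct. A string $g$ received as an element of $H_z$ contributes $[g\in H_z]/|H_z|$, which is in $\mathcal A$ by Theorem 5.1. Sum over the transcripts with output $y$. The last statement follows from parts 4 and 5 of Lemma 2.2. ■

Every subgroup of $H_z$ is generated by $n$ elements, so $H_z$ has at most $2^{n^2}$ subgroups. A proper subgroup contains a random element with probability at most $1/2$. Hence $n^2+s$ random elements generate $H_z$, except with probability at most $2^{-s}$.

**Corollary 7.2** *Let $f_z$ be a function on $G_z$, computable in polynomial time given $z$, whose fibres are the left cosets of a subgroup $H_z$. Every language that reduces to finding generators of the groups $H_z$, by a bounded-error polynomial-time Turing reduction, is in AWPP.*

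*Proof.* Membership in $H_z$ is tested by $f_z(g)=f_z(gg^{-1})$. Answer each query of the reduction with $n^2+s$ random elements, where $s$ is large enough to make the total probability of failure small. Reduce the error by repetition and apply Theorem 7.1. ■

Thus the bound $\mathrm{BQP}\subseteq\mathrm{AWPP}$ is no obstacle to a quantum algorithm for the hidden subgroup problem over any such family.

A deterministic learner must in addition single out one generating set. We show that this is the only remaining difficulty. A *canonical generator function* maps $z$ and a list $S$ of elements of $G_z$ to a list of generators of $\langle S\rangle$ that depends only on $z$ and $\langle S\rangle$.

**Theorem 7.3** *$\mathrm{SUB}(G)$ is FP-learnable with an AWPP-assistant if and only if $G$ has a canonical generator function in $\mathrm{FP}^{\mathrm{AWPP}}$.*

*Proof.* Suppose such a function exists. Applying it to $n^2+2$ random elements of the target yields the canonical list with probability at least $3/4$. By Theorem 7.1, relative to the teacher, the prefixes of this list form an AWPP-assistant. The learner finds the list by prefix search.

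For the converse we use the determinism of the learner, as in [4]. Given $S$, run the learner with target $\langle S\rangle$. Membership in this target is in AWPP by Theorem 6.5. So the outcome of each path of the assistant's machine is computable in $\mathrm{FP}^{\mathrm{AWPP}}$, and its gap is in $\mathcal A$ as a function of $z$, $S$ and the query. By Lemma 2.2(4), the answers of the assistant form a language in AWPP. The output of the learner depends only on $z$ and $\langle S\rangle$. ■

## 8 Separating the counting classes on isomorphism problems

We now show that the classes in Theorem 6.3 cannot be lowered by a relativizing proof. Separations between such classes by polynomial and divisibility arguments are known [11, 21]. The point here is that they are witnessed by isomorphism problems, in fact by problems with cyclic automorphism groups.

**Theorem 8.1**

1. *Relative to some oracle $A$, there is an isomorphism problem whose language is not in $\mathrm{WPP}^A$.*
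2. *Relative to some oracle $B$, there is an isomorphism problem that satisfies the LWPP hypothesis of Theorem 6.3 and whose language is not in $\mathrm{SPP}^B$.*

We first describe the oracles. *Level $n$* has two objects, $X_0=0^n$ and $X_1=1^n$. It is specified by a number $\ell$ that is $1$ or a prime, an injection $u:\mathbf Z_\ell\to\Sigma^n$ with $u(0)=0^n$, and possibly a second injection $f:\mathbf Z_\ell\to\Sigma^n$.

The isomorphisms from $X_i$ to $X_j$ are the triples $(i,j,a)$ with $a\in\mathbf Z_\ell$. They are composed by adding last coordinates. Those with $i\ne j$ are present only if $f$ is present. The triple $(i,i,a)$ is named $u(a)$. Both $(0,1,a)$ and its inverse $(1,0,-a)$ are named $f(a)$.

Given the objects involved, the oracle recognizes names and returns the bits of composites and inverses. It returns $0$ if an argument is not a name.

**Lemma 8.2** *Let a nondeterministic oracle machine make at most $d$ queries per path on a fixed input. Fix the oracle outside level $n$. Fix also a prime $\ell>3d$, the injection $u$, and a set $\Lambda\subseteq\Sigma^n$ of size $2\ell-1$. Suppose the gap is $\gamma_0$ when $f$ is absent, and is $\gamma$ for every injection $f:\mathbf Z_\ell\to\Lambda$. Then $\gamma\equiv\gamma_0\pmod\ell$.*

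*Proof.* Introduce variables $y_{a,x}$ for $a\in\mathbf Z_\ell$ and $x\in\Lambda$, and put $y_{a,x}=0$ for $x\notin\Lambda$. For a triple $\alpha$, define $y(\alpha,x)$ to be the constant $[u(a)=x]$ if $\alpha=(i,i,a)$. Define it to be $y_{a,x}$ if $\alpha$ is $(0,1,a)$ or $(1,0,-a)$. The three kinds of answers at level $n$ are given by the polynomials
$$\sum_\alpha y(\alpha,x),\qquad\sum_{\alpha,\beta,w}y(\alpha,x)\,y(\beta,x')\,y(\beta\circ\alpha,w),\qquad\sum_{\alpha,w}y(\alpha,x)\,y(\alpha^{-1},w).$$
Here $\alpha$ and $\beta$ range over the triples between the specified objects, and $w$ ranges over the strings of length $n$ whose requested bit is $1$. Substituting $y_{a,x}=[f(a)=x]$ gives the oracle with $f$. Substituting $0$ for all variables gives the oracle without $f$.

The map $(i,j,a)\mapsto(i,j,a+j-i)$ preserves composition. Hence these polynomials are invariant under the shift $y_{a,x}\mapsto y_{a+1,x}$. Summing over paths and sequences of answers, we express the gap as a shift-invariant integer polynomial $Q$. It has degree at most $3d$ and constant term $\gamma_0$.

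The indices $a$ occurring in a nonconstant monomial of $Q$ form a nonempty proper subset of $\mathbf Z_\ell$. Since $\ell$ is prime, the monomial has exactly $\ell$ distinct shifts, and they all have the same coefficient.

Now choose the injection $f$ uniformly at random. The $\ell$ shifts also have the same expectation. It is either $0$ or
$$\frac1{(2\ell-1)(2\ell-2)\cdots(2\ell-m)},$$
where $m<\ell$ is the number of distinct variables in the monomial. This denominator is prime to $\ell$. Therefore the integer $\gamma-\gamma_0=\mathbf E[Q]-Q(0)$ is $\ell$ times a fraction whose denominator is prime to $\ell$. So it is divisible by $\ell$. ■

*Proof of Theorem 8.1.* Initially every level has $\ell=1$ and no $f$. We treat the candidate machines in stages. At each stage we choose a sufficiently large level $n$, beyond the reach of all computations considered earlier. We consider the input $\langle0^n,1^n\rangle$, and let $d=\mathrm{poly}(n)$ bound the running times of the current candidates.

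For part 1, a candidate is a pair consisting of a nondeterministic machine and a deterministic machine for the normalizing function. Run the latter with the present oracle, and let $F$ be its output. If $F=0$, the pair already fails.

Otherwise $|F|\le2^d$, so one of the first $d+1$ primes above $3d$ does not divide $F$. Call it $\ell$, and notice that it is polynomially bounded. Choose $\Lambda$ and the values $u(a)$, $a\ne0$, among the strings other than $0^n$ that were not arguments of queries in the computation of $F$. That computation is then unchanged, whether $f$ is absent or is any injection into $\Lambda$.

A correct pair would have gap $0$ in the first case and gap $F$ in all the others. This contradicts Lemma 8.2. We fix level $n$ to a choice on which the pair fails.

For part 2, the oracle also publishes the number $\ell$ of each level. The required list of primes is then computable from the input length. Given a candidate machine, choose a prime $\ell$ with $3d<\ell\le6d$, and any $u$ and $\Lambda$. By Lemma 8.2, the gap cannot be $0$ without $f$ and $1$ for every $f$. We fix level $n$ to a choice on which the machine fails. ■

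*Remark.* The automorphism group of the disjoint union of $X_0$ and $X_1$ has order $\ell^2$ if $f$ is absent and $2\ell^2$ if $f$ is present, and $\ell$ is always odd. So the two lower bounds hold even for the parity of the order of a group. In particular, relative to $B$, the order of the target can be found with an LWPP-assistant but not with an SPP-assistant, since $\mathrm P^{\mathrm{SPP}}=\mathrm{SPP}$ relative to every oracle [9].

## 9 Conclusions

Lowness for PP, previously established for permutation groups and solvable groups, follows from the group axioms alone. The table summarizes the bounds for isomorphism problems.

| Primes dividing $\lvert\mathrm{Aut}(X)\rvert$ | Upper bound | Fails relative to an oracle |
|---|---|---|
| unknown | AWPP | WPP |
| listed from the input | WPP | SPP |
| listed from the input length | LWPP | SPP |

Two questions remain. The first is to determine which families have the canonical generator functions of Theorem 7.3. For the multiplicative groups of prime fields, this asks for a canonical generating set of each subgroup, a question of number theory. The second is whether groups given by generators admit exact gaps when the primes are known. Our proof for them is approximate because it relies on random sampling.
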